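# Discovering Every Template in Polynomial Time from Nonempty Memoryless Fields with No Dominant Letter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *template discovery problem* of Ikeda, Yamada and Hirokawa asks for the constant strings of an unknown regular pattern, given strings generated by it. Their algorithm needs long constants, none contained in another. We show that the problem can be solved for *every* regular pattern, with high probability, in time polynomial in the length of the examples. We assume that the substituted strings, called *fields*, are nonempty, and that their letters are drawn independently from an unknown distribution whose probabilities are at most $1/2-\delta$, for a fixed $\delta>0$. The field lengths are arbitrary. If the probabilities are at most $1/3-\delta$ and the constants are distinct, the whole pattern is found in polynomial time. We also prove two lower bounds, both using dependent field lengths. With repeated constants, finding their order may require $\exp(2^{\Omega(\sqrt{\log N})})$ examples of length at most $N$. If each field may be empty with probability $1/2$, the same bound holds for finding the constants.

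## 1 Introduction

Machine-generated documents usually consist of fixed text with contents inserted into it. Information extraction has to separate the two from the documents alone. The standard model is the *pattern* of Angluin [1], a string of letters and variables. For example, $x_0\,a\,x_1\,ab\,x_2$ generates $cb\underline{a}ca\underline{ab}a$, and its constants are $a$ and $ab$.

Regular patterns, in which no variable is repeated, are learnable in the limit [13], but this does not bound the number of examples. The bounds of [9, 12] for random substitutions grow exponentially with the number of variables. Case et al. [4] allow many variables, but require all constants to have the same fixed length.

Ikeda, Yamada and Hirokawa [8] proposed to give up the order of the constants and find only their set, the *template*. Their substring amplification looks for peaks in substring frequencies. Its analysis assumes that the letters of the contents are independent, that the constants are long, and that no constant occurs in another. Short constants, which also arise by chance all over the contents, are left out. The question behind their formulation therefore remained open: does giving up the order make the problem tractable for all regular patterns?

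In this paper, we show that it does, provided that the fields are nonempty and their letters are independent and identically distributed, with probabilities at most $1/2-\delta$. A polynomial-time algorithm finds every constant and its multiplicity (Theorem 1). It knows neither the letter distribution nor the field lengths, which an adversary may choose for each example. The constants may be single letters, periodic, repeated, or contained in each other. If the letter probabilities are at most $1/3-\delta$ and the constants are distinct, their order is also found (Theorem 2). These results extend to hidden Markov contents whose emission distributions are known and satisfy a similar condition (Theorem 3).

Both giving up the order and excluding empty fields are essential in this model. With repeated constants, the order may require more than quasipolynomially many examples. So may the template, if fields can be empty (Theorem 4).

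The closest recent results concern the reconstruction of a string from copies with random deletions. There, the substrings of logarithmic length can be counted in polynomial time [5]. The whole string can be determined from quasipolynomially many copies [3], while $n^{\Omega(\log\log n)}$ copies are necessary at length $n$ [10]. These upper bounds use the law of the displacements. In our setting no such law is available, and the constants have no length bound.

We call our method *substring cancellation*. It weights substrings by positive and negative numbers so that every occurrence touching a field has mean zero. This loses information about the constants, which we recover from the fact that two disjoint occurrences cannot occupy the same constant.

Several ingredients are known. Signed weights of this kind are used in population recovery [7]. Isolating a string by logarithmically many coordinates is the partial identification of [14]. Taking a logarithm to extract connected configurations is the principle of the cluster expansion (see, e.g., [11]). The lower bound iterates the pigeonhole construction of equal power sums (see [2]), in the spirit of the recursive construction of Dudík and Schulman [6].

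## 2 Preliminaries

### 2.1 Pattern Language

Let $\Sigma$ be an alphabet with $\sigma$ letters. As in [8], adjacent variables are merged, so a *regular pattern* has the form
$$p=x_0w_1x_1\cdots w_mx_m\qquad(w_i\in\Sigma^+).$$
The variables are distinct, and $x_0$ and $x_m$ may be absent. We assume that at least one variable is present. The strings $w_i$ are the *constants*. For strings $v,v'$, put
$$c(v)=\#\{i: w_i=v\},\qquad c(v,v')=\#\{i<j: w_i=v,\ w_j=v'\}.$$
The *template* of $p$ is the multiset of its constants, that is, the function $c(\cdot)$. An *example* is obtained by replacing each variable with a string, called a *field*.

### 2.2 Square-Free Polynomials

We compute in the commutative algebra
$$\mathcal A=\mathbb R[\xi_1,\dots,\xi_R]/(\xi_1^2,\dots,\xi_R^2).$$
If $X$ has no constant term, then $X^{R+1}=0$. Hence $1/(1+X)$ and $\log(1+X)$ are given by finite series, and the logarithm turns products into sums. Let $\operatorname{top}$ denote the coefficient of $\xi_1\cdots\xi_R$. For $X=\sum a_j\xi_j$ and $Y=\sum b_j\xi_j$, we have
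$$\operatorname{top}\frac1{1+X}=(-1)^RR!\prod_j a_j,\qquad \operatorname{top}\log(1+X)=(-1)^{R-1}(R-1)!\prod_j a_j, \tag{1}$$
$$\operatorname{top}\frac1{(1+X)(1+Y)}=(-1)^R(R+1)!\int_0^1\prod_j\bigl(ta_j+(1-t)b_j\bigr)\,dt. \tag{2}$$
Equation (2) follows from (1) and $\int_0^1t^i(1-t)^{R-i}dt=i!(R-i)!/(R+1)!$.

We also use Hoeffding's inequality. The average of $M$ independent variables in $[-B,B]$ deviates from its mean by more than $t$ with probability at most $2\exp(-Mt^2/(2B^2))$.

## 3 Template Discovery Problem

We keep the independence assumption in Theorem 1 of [8] and leave the field lengths free.

**Definition 1.** Let $\pi$ be a distribution on $\Sigma$. A *$(\pi,N)$-sample* of $p$ is a list of examples generated as follows. First, a positive length is chosen for every field of every example, so that each example has length at most $N$. Then all letters of the fields are drawn independently from $\pi$.

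**Definition 2 (Template discovery problem).** Given a $(\pi,N)$-sample of an unknown regular pattern, find its template. Neither $\pi$ nor the field lengths are given.

By conditioning, Definition 1 covers any random lengths that are independent of the letters. If they have heavy tails, we may first discard the long examples. We write $\pi_{\max}=\max_a\pi(a)$.

*Example 1.* Let $\pi$ be uniform on $\{a,b,c\}$, and let $p=x_0ax_1bx_2cx_3$. Suppose that all fields have length at least $\ell$. Then every string of length at most $\ell$ has the same expected frequency as in a uniformly random text, because the three constants cancel each other. Average frequencies of such substrings do not even show that a template exists.

## 4 Template Discovery with Substring Cancellation

In this section, we construct statistics whose means do not depend on the field lengths, and read the template from them.

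**Definition 3.** A function $h:\Sigma\to\mathbb R$ *annihilates* $\pi$ if $\sum_a\pi(a)h(a)=0$. A *probe* of length $\ell$ for $\pi$ is a function
$$f(a_1\cdots a_\ell)=h_1(a_1)\cdots h_\ell(a_\ell)$$
in which every $h_t$ annihilates $\pi$. Its *norm* is $\max|f|=\prod_t\max|h_t|$.

A *placement* of some probes in a string $y$ assigns to them pairwise disjoint intervals of the corresponding lengths. Its *value* is the product of the values of the probes on these substrings.

Fix probes $f_1,\dots,f_R$, called the *free probes*. Let $Z(y)\in\mathcal A$ be the element whose coefficient of $\prod_{j\in J}\xi_j$ is the total value of all placements of $(f_j)_{j\in J}$ in $y$. Its constant term is 1.

For use in Section 5, fix two more probes $f$ and $g$. Define $Z_f(y)$ in the same way, except that every placement must also contain $f$, and define $Z_g(y)$ likewise. In $Z_{fg}(y)$, every placement must contain both, with $f$ to the left of $g$. Put $\psi_f=Z_f/Z$, $\psi_g=Z_g/Z$ and $\psi_{fg}=Z_{fg}/Z$. For the pattern itself, define
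$$Z(p)=\prod_{i=1}^m Z(w_i), \tag{3}$$
$$Z_{fg}(p)=Z(p)\Bigl(\sum_v c(v)\psi_{fg}(v)+\sum_{v,v'}c(v,v')\psi_f(v)\psi_g(v')\Bigr). \tag{4}$$

**Lemma 1.** *Suppose that all probes are probes for $\hat\pi$ of norm at most $\Gamma$, where $\Gamma\ge1$ and $\|\hat\pi-\pi\|_1\le\tau$. For an example $y$ in a $(\pi,N)$-sample, every coefficient of $\mathbb EZ(y)-Z(p)$ and of $\mathbb EZ_{fg}(y)-Z_{fg}(p)$ has absolute value at most $\tau(N\Gamma)^{R+2}$.*

*Proof.* The intervals of a placement are disjoint, so its value is a product of functions of distinct, independent letters. If it covers a field letter, the corresponding factor $h$ has mean at most $\tau\max|h|$ in absolute value. The mean of that placement is then at most $\tau\Gamma^{R+2}$ in absolute value. Each coefficient involves at most $N^{R+2}$ placements.

In every remaining placement, each interval lies inside a single constant, because the fields are nonempty. Such a placement distributes the probes among the constants and places them within each one. Since $\xi_j^2=0$, these placements sum to (3). With $f$ and $g$ present, they sum to (4), according to whether $f$ and $g$ lie in one constant or in two. ∎

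A single probe cannot isolate a constant, as Example 1 shows. A product of two probes can.

**Lemma 2.** *Let $d\in\{2,3\}$, $0<\delta<1/d$ and $\hat\pi_{\max}\le 1/d-\delta/2$. Let $C$ be a nonempty set of at most $N$ strings of length $\ell$, and let $C^+\supseteq C$ contain at most one more string of that length. In polynomial time we can find $w\in C$ and $r=d$ probes for $\hat\pi$, of length $\ell$ and norm at most*
$$\Gamma=(2N)^{\log_2(1/\delta)},$$
*with the following properties.*

1. *Every probe has value 1 at $w$.*
2. *For every set of at most $d-1$ strings in $C^+\setminus\{w\}$, one of the probes vanishes on the whole set.*

*Proof.* As long as two or more strings of $C$ remain, choose a position at which they do not all agree. Keep the strings having the least frequent of the letters that occur there. At most half remain, so after at most $\log_2N$ steps we have one string $w$. Let $T$ consist of the chosen positions and, if $C^+\ne C$, a position at which the extra string differs from $w$. Then $|T|\le1+\log_2N$, and every other string of $C^+$ differs from $w$ on $T$.

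Fix a letter $a$. Divide the other letters into groups $B_1,\dots,B_d$ by adding each letter to a currently lightest group. The masses of the groups differ by at most $\hat\pi_{\max}$, so each is at least
$$\frac{1-\hat\pi(a)-(d-1)\hat\pi_{\max}}d\ge\frac\delta2 .$$
The functions
$$h_a=\mathbf 1_a-\frac{\hat\pi(a)}{1-\hat\pi(a)}\mathbf 1_{\Sigma\setminus\{a\}},\qquad h_{a,j}=\mathbf 1_a-\frac{\hat\pi(a)}{\hat\pi(B_j)}\mathbf 1_{B_j}$$
annihilate $\hat\pi$ and equal 1 at $a$. Moreover, $|h_a|\le1$ and $|h_{a,j}|\le1/\delta$.

At a position where $w$ has the letter $a$, the $j$th probe uses $h_{a,j}$ if the position is in $T$, and $h_a$ otherwise. This gives the norm bound and property 1. A string that differs from $w$ on $T$ has a nonzero value under at most one of the $d$ probes, since the groups are disjoint. This gives property 2. ∎

We determine the constants from the longest to the shortest. Once the longer constants are accounted for, a probe has at most one possible position in each remaining constant.

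**Lemma 3.** *Let $C\subseteq\Sigma^\ell$ and $w\in C$. Take as free probes $f_1,\dots,f_r$ of length $\ell$, whose product is 1 at $w$ and 0 on $C\setminus\{w\}$. Then*
$$c(w)=\frac{(-1)^{r-1}}{(r-1)!}\operatorname{top}\Bigl(\log Z(p)-\sum_{|v|\ge\ell,\ v\notin C}c(v)\log Z(v)\Bigr). \tag{5}$$

*Proof.* If $|v|<\ell$, then $Z(v)=1$. By (3), the expression in parentheses is therefore $\sum_{v\in C}c(v)\log Z(v)$. For $v\in C$ we have $Z(v)=1+\sum_jf_j(v)\xi_j$. By (1), the right side of (5) equals $\sum_{v\in C}c(v)\prod_jf_j(v)=c(w)$. ∎

Next, we estimate $\pi$ without knowing which letters belong to the fields.

**Lemma 4.** *Suppose that $\pi_{\max}\le1/2$ and $0<\tau,\eta<1$. From $(\sigma N/\tau)^{O(1)}\log(2/\eta)$ examples, we can compute in polynomial time a rational distribution $\hat\pi$ such that $\|\hat\pi-\pi\|_1\le\tau$ with probability at least $1-\eta$.*

*Proof.* Keep the examples of the most frequent length, which form at least a fraction $1/N$ of the sample. They all have the same number $K\ge1$ of field letters. The number of occurrences of a letter $a$ in one of them is a fixed integer plus a binomial variable with parameters $K$ and $\pi(a)$. Its second and third central moments are
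$$m_2=K\pi(a)(1-\pi(a))\ge\pi(a)/2,\qquad m_3=(1-2\pi(a))\,m_2 .$$
Put $t=\tau/(12\sigma)$. Hoeffding's inequality, applied to the first three moments, gives estimates $\hat m_2,\hat m_3$ with error at most $t^2$ for all $a$.

If $\hat m_2\le2t$, then $\pi(a)\le6t$, and we estimate it by 0. Otherwise, $\hat m_3/\hat m_2$ is within $2t^2/(2t)=t$ of $1-2\pi(a)$. Replacing negative estimates by 0, we obtain a nonnegative vector within $\tau/2$ of $\pi$. Normalizing it at most doubles the error. ∎

The algorithm is shown in Fig. 1.

```
function Template(S: sample): multiset of strings
begin
  split S into one example y and two parts S1, S2;
  estimate the letter distribution from S1;         {Lemma 4}
  for l := |y| downto 1 do
    C := the set of substrings of y of length l;
    while C is not empty do
      choose w in C and its probes;                 {Lemma 2, d = 2}
      estimate Z(p) by the average of Z over S2;    {Lemma 1}
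      c(w) := the integer nearest to (5);           {Lemma 3}
      remove w from C;
    end;
  end;
  return c;
end;
```

**Fig. 1.** Template discovery by substring cancellation

**Theorem 1.** *Let $0<\delta<1/2$ and $\pi_{\max}\le1/2-\delta$. For every regular pattern, the algorithm finds the template with probability at least $1-\eta$ from a $(\pi,N)$-sample of size*
$$M=\sigma^{O(1)}(2N)^{O(\log(1/\delta))}\log(2/\eta).$$
*Its running time is polynomial in $M$. It is given $\delta$, $N$ and $\eta$, but not $\pi$ or the field lengths.*

*Proof.* Every constant is a substring of $y$. If all earlier steps were correct, the algorithm therefore knows the sum subtracted in (5). With the exact value of $Z(p)$, it would compute $c(w)$ correctly by Lemmas 2 and 3.

The number of probes is bounded. Thus the coefficients of $Z(p)$, of its estimate, and of each $Z(v)$ are at most $(2N\Gamma)^{O(1)}$ in absolute value. The right side of (5) is a polynomial of bounded degree in the coefficients of $Z(p)$. Hence there is $\epsilon=(2N\Gamma)^{-O(1)}$ such that errors of at most $\epsilon$ in these coefficients change it by less than $1/2$. Rounding removes this error, so errors do not accumulate.

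Apply Lemma 4 with failure probability $\eta/2$ and
$$\tau=\min\{\delta/2,\ \epsilon/(2(N\Gamma)^{R+2})\}.$$
Then Lemma 2 applies to $\hat\pi$, and the bias in Lemma 1 is at most $\epsilon/2$, whatever the field lengths are.

Fix $y$ and $\hat\pi$. The run that uses exact values makes at most $N^2$ choices of probes, and these do not depend on $S_2$. By Hoeffding's inequality, all the corresponding averages are within $\epsilon/2$ of their means, except with probability $\eta/2$. By induction, the actual run then coincides with the exact run.

Each statistic is computed by listing polynomially many placements. All numbers involved are rational and have polynomially many bits. ∎

## 5 Extensions

### 5.1 Order of the Constants

Once the template is known, (4) gives linear equations for the numbers $c(v,v')$. We already know $c(v,v)=\binom{c(v)}2$, and $c(v,v')+c(v',v)=c(v)c(v')$ for $v\ne v'$. We determine the rest by two nested loops, using Lemma 2 with $d=3$.

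The outer loop maintains a set $U$, initially the set of all constants. The counts of all pairs with a member outside $U$ are known. Apply Lemma 2 to the longest members of $U$, obtaining $w$ and probes $\alpha_0,\dots,\alpha_{r-1}$.

The inner loop maintains the set $U'\subseteq U\setminus\{w\}$ of those $v$ for which $c(w,v)$ is still unknown. Apply Lemma 2 to the set $C$ of longest members of $U'$, obtaining $w'$. If these strings have length $|w|$, take $C^+=C\cup\{w\}$ and keep only the probes that vanish at $w$. By property 2, in either case we obtain probes $\beta_0,\dots,\beta_B$ that equal 1 at $w'$ and whose product vanishes on $C\setminus\{w'\}$.

Put $f=\alpha_0$ and $g=\beta_0$. The free probes are *two copies* of each of $\alpha_1,\dots,\alpha_{r-1}$, with variables $\xi_1,\dots,\xi_A$ where $A=2r-2$, and the probes $\beta_1,\dots,\beta_B$, with variables $\zeta_1,\dots,\zeta_B$.

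**Lemma 5.** *The number $c(w,w')$ can be computed from the known counts and from estimates of $Z(p)$ and $Z_{fg}(p)$ whose coefficients have error at most $(2N\Gamma)^{-O(1)}$. The exponent depends only on $r$.*

*Proof.* Subtract all known terms from $Z_{fg}(p)/Z(p)$. By (4), what remains is
$$\Theta=\sum c(v,v')\psi_f(v)\psi_g(v').$$
The sum is over pairs of distinct members of $U\setminus\{w\}$, and over the pairs $(w,v)$ and $(v,w)$ with $v\in U'$. Let $\Theta_1$ be the coefficient of $\xi_1\cdots\xi_A$ in $\Theta$. It is a polynomial in the $\zeta_j$.

First consider $v,v'\in U\setminus\{w\}$. By property 2, there is $j$ such that each of $v,v'$ is either shorter than $w$ or a zero of $\alpha_j$. If $j=0$, then $\psi_f(v)=0$. Otherwise, the variables of $\alpha_j$ do not occur in $\psi_f(v)\psi_g(v')$. So these pairs contribute nothing to $\Theta_1$.

(1) Suppose that $|w'|<|w|$. For $v\in U'$, we have $\psi_f(v)=0$, and $\psi_g(v)$ contains no $\xi_j$. A probe $\alpha_j$ occupies all of $w$. Hence $Z_f(w)=1$ and $Z(w)=Y+\xi_1+\dots+\xi_A$, where $Y$ is a known polynomial in the $\zeta_j$ with constant term 1. Since $A$ is even,
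$$Y^{A+1}\Theta_1=A!\sum_{v\in U'}c(w,v)\psi_g(v).$$
Here $\psi_g(v)=0$ if $v\notin C$, and $\psi_g(v)=\beta_0(v)/(1+\sum_{j\ge1}\beta_j(v)\zeta_j)$ if $v\in C$. By (1), the coefficient of $\zeta_1\cdots\zeta_B$ on the right is $(-1)^BA!\,B!\,c(w,w')$.

(2) Suppose that $|w'|=|w|$. All $\beta_j$ vanish at $w$, so $\psi_g(w)=0$ and $\psi_f(w)=1/(1+\sum\xi_j)$. Only the pairs $(w,v)$ with $v\in C$ can contribute to $\operatorname{top}\Theta$. The contribution of such a pair has the factor $\prod_{j=0}^B\beta_j(v)$, so only $v=w'$ remains. By (2),
$$\operatorname{top}\Theta=c(w,w')\,(-1)^{B}(A+B+1)!\int_0^1P(t)^2(1-t)^B\,dt,$$
where
$$P(t)=\prod_{j=1}^{r-1}\bigl(t+(1-t)\alpha_j(w')\bigr).$$
The polynomial $P$ is known, has degree less than $r$, and satisfies $P(1)=1$. Also $B<r$. Norms on a finite-dimensional space are equivalent, so the integral is at least a positive constant depending only on $r$.

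In both cases, $c(w,w')$ is a known polynomial of bounded degree in the coefficients of $Z(p)$ and $Z_{fg}(p)$. Its coefficients and arguments are at most $(2N\Gamma)^{O(1)}$ in absolute value. Hence the stated accuracy suffices for rounding. ∎

**Theorem 2.** *Let $0<\delta<1/3$ and $\pi_{\max}\le1/3-\delta$. For every regular pattern, all numbers $c(v,v')$ can be found from a $(\pi,N)$-sample within the bounds of Theorem 1. If the constants are distinct, the whole pattern is found, up to the names of its variables.*

*Proof.* After running `Template`, apply Lemma 5 and remove $w'$ from $U'$. When $U'$ is empty, remove $w$ from $U$. There are at most $N^2$ steps, each with a bounded number of probes. The estimation argument of Theorem 1 applies without change.

If the constants are distinct, $c(v,v')$ tells which of $v,v'$ comes first. Finally, we decide that $p$ begins with a constant exactly when all examples have the same first letter. This is wrong with probability at most $2^{1-M}$. The end of $p$ is treated in the same way. ∎

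### 5.2 Other Sources of Contents

In a *typed sample*, each field position is assigned one of the distributions $\pi_1,\dots,\pi_k$ when the lengths are chosen. The letters are then drawn independently from their assigned distributions. Conditioning on the hidden states shows that this includes hidden Markov fields with arbitrary unknown transitions.

**Theorem 3.** *Fix the alphabet, and suppose that the letter distributions below are fixed, rational and known.*

*(a) Consider typed samples with nonempty fields. Suppose that, for some $\delta>0$, every $\nu$ in the linear span of $\pi_1,\dots,\pi_k$ satisfies*
$$\max_a|\nu(a)|\le(1/d-\delta)\|\nu\|_1 .$$
*If $d=2$, every template can be found with probability at least $1-\eta$ in time polynomial in $N$ and $\log(2/\eta)$. If $d=3$, so can every pattern with distinct constants.*

*(b) Suppose that $\pi$ gives positive probability to at least three letters, and fix $b$ with $\pi_{\max}^b<1/2$. Every template can be found within such bounds from a $(\pi,N)$-sample whose fields have length at least $2b-1$.*

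*Proof.* (a) Lemma 1 holds with $\tau=0$ for probes whose factors annihilate all $\pi_i$. It remains to prove Lemma 2 with a bounded number $r$ of such probes.

Let $a\notin E\subseteq\Sigma$ with $|E|\le d-1$. For $\nu$ in the span, let $\nu'$ be its restriction to $\Sigma\setminus(E\cup\{a\})$. Then $\|\nu'\|_1\ge d\delta\|\nu\|_1$. So $\nu'\mapsto-\nu(a)$ is a well-defined linear functional of norm at most $1/\delta$. Its norm is at most 1 when $E$ is empty. By the Hahn–Banach theorem, there is a common annihilator $h_{a,E}$ that equals 1 at $a$, vanishes on $E$, and obeys the same bound in absolute value. A rational one is found by linear programming.

Choose $w$ and $T$ as in Lemma 2. Take one probe for each set $E$ of $d-1$ letters. Where $w$ has the letter $a$, this probe uses $h_{a,E\setminus\{a\}}$ on $T$ and $h_{a,\emptyset}$ elsewhere. Given at most $d-1$ other strings, choose $E$ to contain, for each of them, a letter by which it differs from $w$ on $T$. The corresponding probe vanishes on all of them.

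(b) Divide a string of length $\ell$ into its end letters, consecutive interior blocks of length $b$, and an interior remainder shorter than $b$. Let a probe be a product of annihilators of $\pi$ at the ends, annihilators of $\pi^{\otimes b}$ on the blocks, and any function on the remainder. An interval that does not lie inside a constant either has an end in a field or has a whole field in its interior. In the latter case the field contains a whole block. Thus Lemma 1 holds with $\tau=0$.

Apply the construction of Lemma 2 with $d=2$, treating these parts as positions. Always include the ends in $T$. There the two groups can be chosen with positive mass, because at least three letters have positive probability. On the remainder, use the indicator of the corresponding part of $w$. The norms remain polynomial in $N$, and the proof of Theorem 1 applies. ∎

For instance, (a) holds when the $\pi_i$ have disjoint supports, such as digits and letters, and each has maximum at most $1/d-\delta$.

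## 6 Lower Bounds

In this section, we construct two distributions of examples whose distance is nearly squared at each step of a recursion.

### 6.1 Spreading

We multiply signed measures on $\Sigma^*$ by concatenation. The $\ell_1$ norm $\|\cdot\|$ is submultiplicative, and the unit 1 is the point mass at the empty string.

Fix $\lambda\in\{0,1/2\}$. For distributions $\mu_+,\mu_-$ on $\Sigma^W$, put
$$\mu_0=\lambda\mu_++(1-\lambda)\mu_-,\qquad \omega=\pi^{\otimes W}.$$
We call the pair *$k$-hidden* if $\mu_\pm\le4\omega$ and $\|\mu_+-\mu_-\|\le2^{-k}$.

Let $k_0$ be a sufficiently large absolute constant. Let $k,K$ be integers with $k_0\le k\le K/2$, and put $n=k^3$. Since $2^n>(n^k+1)^k$, two different subsets of $\{1,\dots,n\}$ have the same power sums of degrees $0,\dots,k-1$. Their difference is a nonzero vector $s\in\{-1,0,1\}^n$ such that
$$\sum_is_iP(i)=0\quad\text{for every polynomial $P$ of degree less than $k$.} \tag{6}$$
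In particular, $\sum s_i=0$ and both signs occur. Put $D=32n^2$. Add $nD$ zeros on each side of $s$, obtaining a vector $\bar s$ of length $m\le65k^9$. Put
$$\theta=\frac1{3(K+1)^2m^2},\qquad L=m(1+K/\theta).$$

**Definition 4.** The *$k$-spreading* of $(\mu_+,\mu_-)$ is the following pair $(\mu'_+,\mu'_-)$ of distributions on $\Sigma^{LW}$. Draw independent gaps $g_1,\dots,g_m$ with $\Pr[g_i=j]=\theta(1-\theta)^j$ for $j\ge0$. If $m+\sum g_i>L$, reset all gaps to zero. Then write $L$ independent blocks of length $W$. For $\mu'_\pm$, block number $i+g_1+\dots+g_i$ is drawn from $\mu_{\pm\bar s_i}$, and the other blocks are drawn from $\omega$.

Let $G=\sum_{j\ge0}\theta(1-\theta)^j\omega^j$ be the distribution of the text in one gap.

**Lemma 6.** *If $\mu_0\le4\omega$ and $H=G\mu_0$, then $\|H^D(H-1)\|\le1/(4n)$.*

*Proof.* Write $\omega=\frac14\mu_0+\frac34\mu^*$, where $\mu^*$ is a distribution. We generate $H$ block by block:

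- with probability $\theta$, draw from $\mu_0$ and stop;
- with probability $(1-\theta)/4$, draw from $\mu_0$ and continue;
- otherwise, draw from $\mu^*$ and continue.

Cut the text after every block drawn from $\mu_0$. The pieces are independent and identically distributed. Their number is independent of them and geometric, with success probability $\gamma=\theta/(\theta+(1-\theta)/4)\le1/2$.

It therefore suffices to compare the laws of the number of pieces under $H^D$ and $H^{D+1}$. The first is $Q_D(t)=\binom{t-1}{D-1}\gamma^D(1-\gamma)^{t-D}$, and
$$\frac{Q_{D+1}(t)}{Q_D(t)}=\frac{(t-D)\gamma}{D(1-\gamma)}.$$
Under $Q_D$, this ratio has mean 1 and variance $1/(D(1-\gamma))\le2/D$. Hence $\|Q_{D+1}-Q_D\|\le\sqrt{2/D}=1/(4n)$. ∎

**Lemma 7.** *If $(\mu_+,\mu_-)$ is $k$-hidden, there is a $\lfloor3k/2\rfloor$-hidden pair $(\nu_+,\nu_-)$ with $\|\mu'_\pm-\nu_\pm\|\le8\cdot2^{-K}$.*

*Proof.* Define $\rho_\pm$ like $\mu'_\pm$, but never reset the gaps, and omit blocks whose number exceeds $L$. A reset has probability at most $me^{-K}\le2^{-K}$. Thus $\|\mu'_\pm-\rho_\pm\|\le2\cdot2^{-K}$.

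(1) First, we bound $\|\rho_+-\rho_-\|$. We obtain $\rho_\pm$ from $X_\pm=\prod_{i=1}^mG\mu_{\pm\bar s_i}$ by appending blocks from $\omega$ and truncating. This cannot increase the distance, so it suffices to compare $X_+$ and $X_-$.

Put $\epsilon=2^{-k}$, and expand each $\mu_{\pm\bar s_i}$ around $\mu_0$. At most $n$ factors have a nonzero deviation, and each deviation has norm at most $\epsilon$. In each product, the terms with two or more deviations have total norm at most $(1+\epsilon)^n-1-n\epsilon\le n^2\epsilon^2$. The terms without deviations agree. The terms with one deviation differ by
$$F=\sum_{i=1}^ns_i\,H^{nD+i-1}\,G(\mu_+-\mu_-)\,H^{nD+n-i}.$$
Substitute
$$H^{i-1}=\sum_j\binom{i-1}j(H-1)^j,\qquad H^{n-i}=\sum_{j'}\binom{n-i}{j'}(H-1)^{j'}.$$
By (6), all terms with $j+j'<k$ vanish. By Lemma 6, $\|H^{nD}(H-1)^j\|\le(4n)^{-j}$ for $j<n$. Therefore
$$\|F\|\le n\epsilon\sum_{j+j'\ge k}\frac{4^{-(j+j')}}{j!\,j'!}\le2n\epsilon^2 .$$
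Altogether, $\|\rho_+-\rho_-\|\le4n^22^{-2k}$.

(2) Next, we restore the domination. Let $\Phi$ be the density of $\rho=\rho_\pm$ with respect to $\omega^L$. It is an average, over the gaps, of products of block densities. Each block density has mean 1 and is at most 4.

Put $q=K+1$, and expand $\Phi^q$ using $q$ independent copies of the gaps. A block selected by $j\ge1$ copies contributes at most $4^{j-1}$ to the expectation under $\omega^L$. Reveal the $qm$ selected block numbers one at a time. Each coincides with an earlier one with conditional probability at most $qm\theta$. Hence
$$\mathbb E_{\omega^L}\Phi^q\le(1+3qm\theta)^{qm}\le e,$$
and so $\rho(\Phi>2)\le e\,2^{-K}$.

Let $\nu_\pm$ be $\rho_\pm$ conditioned on its density being at most 2. Then $\nu_\pm\le4\omega^L$ and $\|\nu_\pm-\rho_\pm\|\le6\cdot2^{-K}$. Since $K\ge2k$ and $k\ge k_0$,
$$\|\nu_+-\nu_-\|\le(4n^2+12)2^{-2k}\le2^{-3k/2}. \qquad ∎$$

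### 6.2 Repeated Constants and Empty Fields

In the next theorem, the examples are independent and identically distributed. The field lengths are independent of the letters, but the lengths within one example may depend on each other.

**Theorem 4.** *Fix $\pi$ with two letters $a,b$ of positive probability. There is $\kappa>0$ such that, for all large $N$, each of the following pairs exists, with examples of length at most $N$. In each case, distinguishing the two members with success probability $2/3$ requires at least $\exp(2^{\kappa\sqrt{\log N}})$ examples.*

*(a) Two different regular patterns with the same template, whose constants are all $a$ or $b$, under one common distribution of positive field lengths.*

*(b) Two regular patterns, exactly one of which has the constant $ab$, under distributions of field lengths in which each field is empty with probability at most $1/2$.*

*Proof.* Let $K$ be large, and let $?$ denote a letter drawn from $\pi$. For (a), take $\lambda=0$ and the two forms $?a???$ and $?b???$. For (b), take $\lambda=1/2$ and the forms $?ab??$ and $?a?b?$. The initial distribution $\mu_+$ (resp. $\mu_-$) has $W_0$ slots of length five. One uniformly chosen slot carries the first (resp. second) form, and the other slots are drawn from $\pi^{\otimes5}$.

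The density of $\mu_\pm$ is an average of $W_0$ independent variables with mean 1 and values in $[0,1/(\pi(a)\pi(b))]$. By Hoeffding's inequality, we can take $W_0=O(K)$ so that the density is within $2^{-k_0-3}$ of 1, except on a set of probability at most $2^{-K}$ under both $\omega$ and $\mu_\pm$. Conditioning on the complement gives a $k_0$-hidden pair whose members are within $2\cdot2^{-K}$ of $\mu_\pm$.

Starting with $k=k_0$, replace $(\mu_+,\mu_-)$ by its $k$-spreading and $k$ by $\lfloor3k/2\rfloor$, until $k>K/2$. This takes $O(\log K)$ steps. If each member of a pair is changed by at most $\Delta$, each member of its spreading changes by at most $m\Delta$. By Lemma 7, a pair within $\Delta$ of a $k$-hidden pair thus becomes a pair within $m\Delta+8\cdot2^{-K}$ of a $\lfloor3k/2\rfloor$-hidden one.

At every step, $m$ and $L$ are $K^{O(1)}$. So the final examples have length $K^{O(\log K)}$, and the final pair satisfies
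$$\|\mu_+-\mu_-\|\le2^{-K/2}+K^{O(\log K)}2^{-K}\le2^{-K/3}.$$
We can keep the length at most $N$ with $K=2^{\Omega(\sqrt{\log N})}$. The distance between the laws of $M$ examples is at most $M2^{-K/3}$, so a test needs $M=\Omega(2^{K/3})$. It remains to identify the patterns.

(a) By induction, $\mu_+$ and $\mu_-$ come from patterns with one-letter constants, under the same law of positive field lengths. Let $u_+$ and $u_-$ be their sequences of constants, and put $u_0=u_-$. A spreading replaces $u_\pm$ by $u_{\pm\bar s_1}\cdots u_{\pm\bar s_m}$. The two new sequences differ because $s\ne0$. They contain the same multiset of constants because $\sum s_i=0$.

(b) Both distributions come from a pattern
$$p=x_0\,ay_1b\,x_1\,ay_2b\,x_2\cdots ay_tb\,x_t,$$
in which only the variables $y_i$ can be empty. For one such variable, consider its probabilities of being empty under $\mu_+$ and $\mu_-$. Initially they are $(1,0)$. A spreading keeps, exchanges or averages them, according to whether the entry of $\bar s$ is $1$, $-1$ or $0$. So they are always $(1,0)$, $(0,1)$ or $(1/2,1/2)$, and the first case occurs.

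Under $(\mu_++\mu_-)/2$, every field of $p$ is empty with probability at most $1/2$. Let $p'$ be obtained from $p$ by deleting the variables that are always empty under $\mu_+$. Then $p'$ has the constant $ab$, and $\mu_+$ is a distribution of its examples in which every field is empty with probability at most $1/2$. These two distributions are within $2^{-K/3}$ of each other. ∎

## 7 Conclusion

For nonempty memoryless fields with letter probabilities at most $1/2-\delta$, the template of every regular pattern can be found in polynomial time. In the same model, the pattern itself may require more than quasipolynomially many examples. Thus the decision in [8] to ignore the order separates a tractable problem from an intractable one. For letter probabilities at most $1/3-\delta$, the difficulty of the order comes only from repeated constants.

The algorithm establishes tractability, but its polynomial has high degree, and we have not tested it on data. Finding the optimal exponent is left for future work. The case $\pi_{\max}\ge1/2$ with fields of length one, which includes the binary alphabet, remains open. So does the case of fields that are empty independently of each other, since Theorem 4(b) uses dependent lengths.
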